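# Discrete Canonical Models for Infinite Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the unobserved variables of a causal model with infinitely many categorical observed variables can be made discrete without changing any interventional distribution. Zhang and Bareinboim proved that countable domains suffice in every finite diagram. Later work obtained finite domains, whose size grows with the confounded component. We extend the theorem to locally finite diagrams and determine its exact range. It holds for all models if and only if the diagram avoids one configuration, called a fork, and finite domains then suffice. We also show that, in every locally finite diagram, each model with positive mechanisms has an exact countable version, under a regularity condition that is automatic for pairwise confounders. Here "countable" cannot be replaced by "finite". The construction also gives a new result for finite diagrams: with bounded degree and positive Lipschitz mechanisms, exact discretization needs only a constant entropy per unobserved variable, however large the diagram is.

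## 1. Introduction

To bound a non-identifiable causal effect, one searches over all models that agree with the data and the causal diagram. The search becomes concrete once the unobserved variables are known to have simple domains. Many systems, however, have no natural last variable. Examples are treatments over an open-ended horizon, spatial fields and large networks. This paper studies discretization in such systems.

For finite diagrams the question is well understood. Balke & Pearl (1994) gave finite canonical models for the instrumental variable diagram, and Evans (2018) did so for geared diagrams. Zhang & Bareinboim (2021, Thm. 2) showed that one countable variable per maximal confounded clique reproduces all interventional distributions in any finite diagram. Carathéodory's theorem gives finite domains for observational distributions (Rosset et al., 2018; Fraser, 2020) and for all counterfactual distributions (Zhang et al., 2022). Ejaz & Bareinboim (2026) allow a varying number of objects, but their discretization assumes that different objects are not confounded.

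Carathéodory's argument spends one state on each probability that it preserves. The logarithm of the cardinality in (Zhang et al., 2022) is at least linear in the size of the confounded component, and for an infinite component the argument gives nothing. Passing to a limit does not help, since discrete variables can converge to a continuous one.

We make three contributions. (1) We characterize the locally finite diagrams in which the theorem of Zhang and Bareinboim holds for all models (Thm. 1). (2) We prove that it holds in every locally finite diagram for models that are positive and satisfy a regularity condition (Thm. 2). (3) We obtain exact discrete models whose entropy per exogenous variable does not depend on the size of the diagram (Thm. 3), a conclusion that no cardinality bound can give (Prop. 1). Thms. 1 and 2 each contain the original theorem as the case of a finite diagram. All proofs are in Appendix A.

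### 1.1. Preliminaries

A causal diagram $\mathcal G$ has a finite or countable node set $\boldsymbol V$, directed arrows without cycles, and bi-directed arrows. Nodes joined by a bi-directed arrow are *spouses*, and $Sp[V]$ denotes $V$ together with its spouses. Throughout, $\mathcal G$ is *locally finite*: each node has finitely many parents and spouses. A *c-clique* is a set of pairwise spouses. A *c-component* is a connected component under bi-directed arrows. Each node has a fixed finite domain $\Omega_V\supseteq\{0,1\}$.

A structural causal model (SCM) associated with $\mathcal G$ has independent exogenous variables on arbitrary probability spaces, and measurable functions $v\leftarrow f_V(pa_V,u_V)$. The children $ch(U)$ of each exogenous variable form a nonempty c-clique. Each $f_V$ has finitely many arguments and may ignore some of them.

The *canonical diagram* $\mathcal H$ has one exogenous variable for each maximal c-clique. Any SCM becomes an SCM of $\mathcal H$ if we assign each exogenous variable to a maximal c-clique containing its children and bundle those assigned to the same clique. Each bundle is finite, so this step preserves finite and countable domains.

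We consider all interventions $\mathrm{do}(\boldsymbol x)$ after which every node has finitely many ancestors. If ancestor sets in $\mathcal G$ are finite, as in a process with a starting time, this includes every intervention. Two SCMs are *do-equivalent* if all these interventional distributions agree. Two sets of SCMs are do-equivalent if every member of each has a do-equivalent member in the other.

For a finite set $\boldsymbol S\subseteq\boldsymbol V$ and a configuration $\boldsymbol v$ of all nodes, let
$$Q[\boldsymbol S](\boldsymbol v)=P\big(f_V(pa_V,U_V)=v\ \text{ for all }V\in\boldsymbol S\big).\tag{1}$$
This is the probability of $\boldsymbol v_{\boldsymbol S}$ when all other nodes are set by intervention. It also equals $P(\boldsymbol v_{\boldsymbol S}\mid \mathrm{do}(\boldsymbol v_{\boldsymbol X}))$ whenever $\boldsymbol X$ is disjoint from $\boldsymbol S$ and $\boldsymbol S\cup\boldsymbol X$ contains the parents of $\boldsymbol S$. Hence two SCMs are do-equivalent exactly when all quantities in Eq. (1) agree.

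## 2. Characterizing Diagrams with Discrete Canonical Models

Compare the chain $V_1\leftrightarrow V_2\leftrightarrow\cdots$ with the two-sided chain indexed by $\mathbb Z$. In the first, one can discretize the confounder of $V_1$ and $V_2$, pass its unused randomness to the right, and repeat. In the second there is no place to start, because infinitely many observations bear on each node from both sides. The next definition isolates this difference.

**Definition 1** (Fork)**.** A spouse $X$ of $V$ is an *exit* of $V$ if $X$ has a spouse in an infinite c-component of $\mathcal G-Sp[V]$. The diagram has a *fork* at $V$ if two distinct exits of $V$ are not spouses of each other.

Finite diagrams have no exits. A time series $V_1,V_2,\dots$ in which all nodes within a fixed lag are spouses has exits but no fork. The two-sided chain and the square lattice have forks. So do two one-sided chains whose first nodes are joined by a bi-directed arrow.

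### 2.1. A Finite Canonical Model

A diagram without a fork can be taken apart in finite pieces.

**Lemma 1.** *If $\mathcal G$ has no fork, then $\boldsymbol V$ has a partition into finite sets $\boldsymbol S_1,\boldsymbol S_2,\dots$ with the following property. The set $\boldsymbol K_n$ of spouses of $\boldsymbol S_n$ in $\bigcup_{j>n}\boldsymbol S_j$ is a c-clique, and every node of $\boldsymbol K_n$ is a spouse of every node of $\boldsymbol S_n$.*

Inside each piece we use Carathéodory's theorem, as in (Rosset et al., 2018). Between pieces we pass on unused randomness, as in the geared construction of Evans (2018).

**Lemma 2.** *If $\mathcal G$ has no fork, then for every SCM of $\mathcal G$ there is an SCM of $\mathcal H$ with finite exogenous domains and the same joint law of the response functions $f_V(\cdot,U_V)$, $V\in\boldsymbol V$.*

A fork, on the other hand, can force a continuous confounder.

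**Lemma 3.** *Let $X,Y$ be distinct exits of $V$ that are not spouses. There is an SCM $M$ of $\mathcal G$, using only the values $0,1$ and exogenous variables with two children, with the following property. For every $c>0$ there is a finite $\boldsymbol S^*\subseteq\boldsymbol V$ such that, in any SCM of $\mathcal G$ agreeing with $M$ on $Q[\boldsymbol S]$ for all $\boldsymbol S\subseteq\boldsymbol S^*$, the tuple of exogenous parents common to $V$ and $X$ has no atom of mass at least $c$.*

The extremal inequality in its proof comes from the theory of sets with given marginals (Gutmann et al., 1991). He et al. (2022) use that theory to describe maximally informative independent signals. Together, the lemmas give our first main result.

**Theorem 1.** *Let $\mathcal G$ be a locally finite causal diagram with canonical diagram $\mathcal H$, and let $\mathscr M$ be the set of all SCMs of $\mathcal G$. The following are equivalent:*

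1. *$\mathcal G$ has no fork.*
2. *$\mathscr M$ is do-equivalent to the set of SCMs of $\mathcal H$ with finite exogenous domains.*
3. *$\mathscr M$ is do-equivalent to the set of SCMs of $\mathcal H$ with countable exogenous domains.*

The criterion depends neither on the directed arrows nor on the observed domain sizes.

## 3. Canonical Characterization under Positivity

The model in Lem. 3 meets an inequality with equality. Now suppose that each observed variable is replaced by a uniformly random value with some small probability. We show that any such noise, however small, restores exact discretization for that model, and for a broad class of others.

Call an exogenous variable a *confounder* if it has at least two children, and *wide* if it has at least three. Let $p_V(\cdot\mid pa_V,u)$ be the law of $f_V(pa_V,U_V)$ when the confounders of $V$ take the values $u$ and its private noise is integrated out. A *step function* of $u$ is constant on the cells of a product of finite measurable partitions, one for each confounder.

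**Definition 2.** An SCM is *positive at $V$* if there is $\varepsilon_V>0$ with $p_V(v\mid pa_V,u)\ge\varepsilon_V$ for all arguments.

It is *tame at $V$* if for every $\eta>0$ there are step functions $G(pa_V,\cdot)$, and sets $E_U$ with $P(U\in E_U)\ge1-\eta$ for the wide parents $U$ of $V$, such that
$$\mathbb E\,\big|p_V(\cdot\mid pa_V,w,U')-G(pa_V,w,U')\big|^2\le\eta^2\quad\text{for all }pa_V\text{ and all }w\in\textstyle\prod_U E_U .$$
Here $U'$ denotes the other confounders of $V$, and $|\cdot|$ is the Euclidean norm.

The numbers $\varepsilon_V$ need no common lower bound. Tameness often holds automatically.

**Lemma 4.** *An SCM is tame at $V$ in each of the following cases:*

1. *$V$ has at most one wide parent.*
2. *The wide parents of $V$ take values in Polish spaces, and $p_V$ is jointly continuous in them for each value of its other arguments.*

In particular, every model with pairwise confounders is tame, whatever its measurable mechanisms. This covers all models on chains, trees and square lattices.

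Our construction expands each $p_V$ in a series of step functions. Ordinary states of the new confounders produce the leading term. Rare states produce the other terms, scaled up to make up for their rarity. Random selection from a telescoping series is familiar from unbiased simulation (Rhee & Glynn, 2015), but two further problems arise here. The confounders are independent and cannot coordinate their selections. Also, a term that is small in $L^2$ may be too large pointwise to be part of a probability. We solve the first problem with random signs and the second with the next lemma. It is a vector-valued form of the truncation proof of Grothendieck's inequality (Blei, 1987; Diestel et al., 1995, Ch. 1).

**Lemma 5.** *For every finite probability space $\Omega$ there is a countable probability space $\Omega'$ with the following property. For each finite-dimensional real Hilbert space $E$ there are maps $\Phi_1,\Phi_2$, taking functions $\Omega\to E$ to functions $\Omega'\to E$, such that*
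$$\sup|\Phi_if|\le23\,\|f\|_2,\qquad \mathbb E[\Phi_1f\otimes\Phi_2g]=\mathbb E[f\otimes g]$$
*for all $f,g$, which may take values in different Hilbert spaces.*

We can now state the second main result.

**Theorem 2.** *Let $\mathcal G$ be a locally finite causal diagram with canonical diagram $\mathcal H$. Let $M$ be an SCM of $\mathcal G$ that is positive and tame at every node whose c-component contains a fork. Then $M$ is do-equivalent to an SCM of $\mathcal H$ with countable exogenous domains.*

For finite diagrams the hypothesis is empty. In a diagram with a fork, positivity cannot be dropped, because the model in Lem. 3 is tame.

### 3.1. Canonical Models of Bounded Entropy

The construction never counts the probabilities that it preserves. Its cost is therefore local, which matters for finite diagrams too.

**Theorem 3.** *Let $M$ be an SCM on a finite or infinite diagram such that:*

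1. *Each node has at most $\Delta$ confounders, and each confounder has at most $\Delta$ children, where $\Delta\ge2$.*
2. *Each confounder takes values in a subset of $[0,1]^q$.*
3. *Each $p_V(v\mid pa_V,\cdot)$ is at least $\varepsilon$ and is $L$-Lipschitz in the maximum norm.*

*Then $M$ is do-equivalent to an SCM that has one countable variable in place of each confounder, with the same children, and one countable private noise per node. Each of these variables has Shannon entropy*
$$O\big(q\Delta^2\log(\Delta/\varepsilon)+q\log(2+L)\big),$$
*with an absolute implied constant.*

Exact simulation from a single shared source of finite entropy was studied by Li & El Gamal (2017). Thm. 3 concerns a network of independent sources. The next result shows that, under the same hypotheses, the number of states is unbounded.

**Proposition 1.** *The two-sided chain has a binary SCM satisfying the conditions of Thm. 3 with $\Delta=2$, $q=L=1$ and $\varepsilon=1/4$ that is not do-equivalent to any SCM of $\mathcal H$ with finite exogenous domains. Its restriction to $2n$ consecutive nodes needs at least $n$ states for the middle confounder.*

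Thus "countable" is the best possible conclusion in Thms. 2 and 3.

## 4. Consequences for Bounding Causal Effects

Fix a collection of interventional distributions as data, and a query $P(\boldsymbol y\mid\mathrm{do}(\boldsymbol x))$. The parameter space of the query is the set of its values over all SCMs of $\mathcal G$ that match the data.

**Corollary 1.** *Let $\mathcal G$ be locally finite.*

1. *If $\mathcal G$ has no fork, every point of the parameter space is attained by an SCM of $\mathcal H$ with finite exogenous domains.*
2. *Every point attained by a positive and tame SCM is attained by an SCM of $\mathcal H$ with countable exogenous domains.*
3. *If $\mathcal G$ has a fork and no directed arrows, some SCM of $\mathcal G$ has an observational distribution that no countable SCM of $\mathcal H$ generates.*

Parts 1 and 2 follow from Thms. 1 and 2. Part 3 follows from Thm. 1, since without directed arrows the quantities in Eq. (1) are observational marginals. In that case a search over discrete models would reject a correct diagram.

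## 5. Conclusion

Discrete canonical models represent all SCMs of a locally finite diagram exactly when it has no fork. In every locally finite diagram they represent all positive and tame SCMs, and for positive Lipschitz mechanisms their entropy is controlled by local quantities alone. We have not settled whether tameness can be removed from Thm. 2 at nodes with several wide parents. Confounders with infinitely many children are outside our setting.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

The argument adapts a standard proof that chordal graphs have simplicial vertices, a result of Dirac (1961). Split the c-component of a node $V$ into three sets:

- $D(V)$, the nodes lying in infinite c-components of $\mathcal G-Sp[V]$;
- $K(V)$, the nodes outside $D(V)$ with a spouse in $D(V)$;
- $T(V)$, the remaining nodes, which include $V$.

The set $K(V)$ consists of the exits of $V$, so it is a c-clique. By local finiteness, deleting $Sp[V]$ splits the c-component into finitely many pieces. Hence $T(V)$ is finite.

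If $W\in T(V)$, then $Sp[W]$ is disjoint from $D(V)$. Therefore $D(V)\subseteq D(W)$ and $T(W)\subseteq T(V)$. Choose $W\in T(V)$ with $D(W)$ maximal under inclusion, and put $\boldsymbol S=T(W)$. All spouses of $\boldsymbol S$ outside $\boldsymbol S$ lie in the c-clique $K(W)$.

Suppose some $Y\in K(W)$ is not a spouse of some $X\in\boldsymbol S$. Then $Y\notin Sp[X]$, and $Y$ has a spouse in $D(W)\subseteq D(X)$. So $Y\in D(X)\setminus D(W)$. Since $X\in T(V)$, this contradicts maximality. Thus $\boldsymbol S$ can serve as the next piece.

Delete $\boldsymbol S$. Deleting nodes creates no fork. If $V\notin\boldsymbol S$, the sets $D(V)$ and $K(V)$ survive, so the new $T(V)$ is contained in the old $T(V)\setminus\boldsymbol S$. Repeating the step therefore deletes $V$ after finitely many rounds. Treating the nodes in the order of an enumeration of $\boldsymbol V$ gives the partition. ∎

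### A.2. Proof of Lemma 2

We use the following fact (Rosset et al., 2018, Prop. 2 and App. A). If $\boldsymbol A$ is a finite tuple of independent variables and $\tau$ is a measurable function with finite range, then there is a tuple $\boldsymbol A'$ of independent, finitely supported variables such that $\tau(\boldsymbol A')$ has the law of $\tau(\boldsymbol A)$. Indeed, the mean of a bounded measurable map into $\mathbb R^d$ is a finite convex combination of its values. Apply this, one coordinate at a time, to the law of $\tau$ as a function of that coordinate.

Take the partition of Lem. 1. We change the model in stages, preserving the joint law of the response functions. Before stage $n$, every exogenous variable with a child in $\boldsymbol S_1\cup\dots\cup\boldsymbol S_{n-1}$ is finite. Call these variables frozen.

Let $\boldsymbol A$ be the tuple of unfrozen exogenous variables with a child in $\boldsymbol S_n$. Their children lie in $\boldsymbol S_n\cup\boldsymbol K_n$. Let $\tau(\boldsymbol A)$ list, for each $V\in\boldsymbol S_n$, the table of $f_V$ as a function of its endogenous parents and its frozen exogenous parents. Then $\tau$ has finite range. Choose $\boldsymbol A'$ as above.

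For each value $t$ of positive probability, let $\xi_t$ be a new independent variable with the law of $\boldsymbol A$ given $\tau(\boldsymbol A)=t$. Put $\xi=(\xi_t)_t$ and $\boldsymbol A^*=\xi_{\tau(\boldsymbol A')}$. Then $\boldsymbol A^*$ has the law of $\boldsymbol A$ and is independent of the exogenous variables outside $\boldsymbol A$. Moreover, $\tau(\boldsymbol A^*)=\tau(\boldsymbol A')$ almost surely.

Replace $\boldsymbol A$ by $\boldsymbol A'$ in the functions of $\boldsymbol S_n$, and by $\boldsymbol A^*$ in the functions of $\boldsymbol K_n$. All response functions now equal those of the previous model evaluated at $\boldsymbol A^*$, so their joint law is unchanged.

The children of $\xi$ form the c-clique $\boldsymbol K_n$; if it is empty, discard $\xi$. Each coordinate of $\boldsymbol A'$ has its old children in $\boldsymbol S_n$ together with all of $\boldsymbol K_n$. By Lem. 1 this is also a c-clique. So the new model is associated with $\mathcal G$, and all exogenous parents of $\boldsymbol S_n$ are finite.

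Later stages change neither the functions of $\boldsymbol S_1\cup\dots\cup\boldsymbol S_n$ nor their exogenous parents. The final functions and the frozen variables thus form an SCM with the correct law on every finite set of response functions. Bundling gives an SCM of $\mathcal H$. ∎

### A.3. Proofs of Lemma 3 and Theorem 1

**The model.** By König's lemma, $\mathcal G-Sp[V]$ contains an infinite bi-directed path starting at a spouse of $X$, and one starting at a spouse of $Y$. The paths may overlap. Enumerate the nodes of their union as $W_1,W_2,\dots$.

Place an independent variable with law $P(Z=z)=2^{-z}$, $z\ge1$, on each edge of this union. Place two more, $Z_X$ and $Z_Y$, on the edges joining $X$ and $Y$ to their paths. Let $W_i=1$ if all edge variables at $W_i$ are equal and at least $i$, and let $W_i=0$ otherwise.

Let $E_n$ be the event that the first $n$ nodes on the path of $X$ equal 1, and let $i_n$ be their largest index. Then $i_n\to\infty$. The event says that some $d_n\ge n$ edge variables, including $Z_X$, are equal and at least $i_n$. Hence
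$$P(E_n)>0,\qquad P(Z_X=i_n\mid E_n)=1-2^{-d_n}.$$
Choose $\theta_X:\mathbb N\to[0,1]$ so that the values $\theta_X(i_n)$ are dense. Choose $\theta_Y$ in the same way for the other path. With independent uniform $\beta,\gamma\in[0,1]$, set
$$V=\mathbb 1\{\beta+\gamma>1\},\quad X=\mathbb 1\{\beta>1-\theta_X(Z_X)\},\quad Y=\mathbb 1\{\gamma>1-\theta_Y(Z_Y)\}.$$
All other nodes are constant, and no function uses its endogenous parents. This defines $M$.

Let $g(m)=m-m^2/2$, which equals $P(V=1,\beta>1-m)$. Every point $(m,g(m))$ with $m\in[0,1]$ is a limit of points
$$\big(P(X=1\mid E_n),\ P(X=V=1\mid E_n)\big).\tag{2}$$
Fix $0<\delta<c^2/32$. By compactness, finitely many of the points (2) approximate the whole curve to within $\delta$ in each coordinate. The same holds for $Y$. Let $\boldsymbol S^*$ consist of the finitely many nodes involved.

**Any matching model.** Consider an SCM of $\mathcal G$ that agrees with $M$ on $Q[\boldsymbol S]$ for $\boldsymbol S\subseteq\boldsymbol S^*$. For each node $W$, let $\bar W$ indicate that $f_W$ returns 1 when all its endogenous parents are set to 1. Then $\mathbb E\prod_{W\in\boldsymbol S}\bar W=Q[\boldsymbol S](\boldsymbol 1)$. So the barred variables reproduce the chosen points (2), and $\mathbb E\bar V=1/2$.

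Let $\beta'$ be the tuple of exogenous parents common to $V$ and $X$, and $\gamma'$ the tuple common to $V$ and $Y$. Since $X$ and $Y$ are not spouses, these tuples are disjoint and hence independent. Define
$$\Lambda_X(m)=\max\big\{\mathbb E[\phi(\beta')\bar V]:\ 0\le\phi\le1,\ \mathbb E\phi(\beta')=m\big\},$$
and define $\Lambda_Y$ from $\gamma'$ in the same way. The maximum is attained by filling the largest values of $s=\mathbb E[\bar V\mid\beta']$ first. Thus $\Lambda_X(m)=\int_0^m s^*(t)\,dt$, where $s^*$ is the decreasing rearrangement of $s$. In particular, $\Lambda_X$ is 1-Lipschitz. If $\beta'$ has an atom of mass at least $c$, then $\Lambda_X$ is affine on an interval of length $c$.

The path nodes share no exogenous parent with $V$. So the barred event $\bar E_n$ and the exogenous parents of $X$ outside $\beta'$ are jointly independent of $U_V$. With $\phi_n(\beta')=P(\bar X=1\mid\bar E_n,\beta')$, the point (2) therefore equals $(\mathbb E\phi_n,\mathbb E[\phi_n\bar V])$. The same reasoning applies to $Y$, and the Lipschitz property gives
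$$\Lambda_X\ge g-2\delta,\qquad\Lambda_Y\ge g-2\delta.\tag{3}$$

For $\phi,\psi\in[0,1]$ we have $\bar V(\phi+\psi-1)\le\phi\psi$. Taking expectations with $\phi=\phi(\beta')$ and $\psi=\psi(\gamma')$ yields
$$\Lambda_X(m)+\Lambda_Y(1-m)\le\tfrac12+m(1-m)=g(m)+g(1-m).$$
With Eq. (3), this gives $|\Lambda_X-g|\le2\delta$. At the midpoint of an interval of length $c$, the function $g$ exceeds its chord by $c^2/8>4\delta$. So $\Lambda_X$ is affine on no such interval. This proves Lem. 3. ∎

In Thm. 1, Lem. 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If $\mathcal G$ has a fork, Lem. 3 shows that in every SCM do-equivalent to $M$ some finite tuple of exogenous variables has no atoms. Such a tuple is not countable, so $3\Rightarrow1$. ∎

### A.4. Proof of Lemma 4

There are finitely many values $pa_V$, so it suffices to treat one. Step functions are dense in $L^2$ of a product probability space.

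In case 1, choose $G$ with $\mathbb E|p_V-G|^2\le\eta^3$, where we may assume $\eta<1$. If there is no wide parent, we are done. Otherwise, by Markov's inequality, the mean square error given the wide parent exceeds $\eta^2$ with probability at most $\eta$.

In case 2, choose compact sets $E_U$ of probability at least $1-\eta$. By dominated convergence, $w\mapsto p_V(\cdot\mid pa_V,w,U')$ is continuous into $L^2$. It is thus uniformly continuous on $\prod_UE_U$. Partition each $E_U$ into finitely many Borel sets so that this map varies by at most $\eta/2$ on each product cell. On each product cell, approximate one of its values within $\eta/2$ by a step function of $U'$. Set $G=0$ outside $\prod_UE_U$. ∎

### A.5. Proof of Lemma 5

Let $\mu$ be the measure on $\Omega$, and let $\sigma$ be uniform on $\{\pm1\}^\Omega$. Put $\tilde f(\sigma)=\sum_\omega\sigma_\omega\sqrt{\mu(\omega)}f(\omega)$. Expanding the products gives
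$$\mathbb E[\tilde f\otimes\tilde g]=\mathbb E[f\otimes g],\qquad\|\tilde f\|_2=\|f\|_2,\qquad\mathbb E|\tilde f|^4\le3\|f\|_2^4.$$
Write $\tilde f=f^\flat+f^\sharp$ with $f^\flat=\tilde f\,\mathbb 1\{|\tilde f|\le16\|f\|_2\}$. The fourth moment bound gives $\|f^\sharp\|_2^2\le\frac3{256}\|f\|_2^2$. Split $\tilde g$ in the same way.

On the uniform space $\Omega_1=\{\pm1\}^\Omega\times\{1,2\}$, define
$$f_1(\sigma,1)=3\sqrt2\,f^\sharp,\quad f_1(\sigma,2)=\tfrac{\sqrt2}3f^\flat,\qquad g_1(\sigma,1)=\tfrac{\sqrt2}3\tilde g,\quad g_1(\sigma,2)=3\sqrt2\,g^\sharp.$$
Then $\mathbb E[f\otimes g]=\mathbb E[f^\flat\otimes g^\flat]+\mathbb E[f_1\otimes g_1]$. Since $\frac{27}{256}+\frac19<\frac14$, we have $\|f_1\|_2\le\frac12\|f\|_2$ and $\|g_1\|_2\le\frac12\|g\|_2$.

Starting from $(\Omega_0,f_0,g_0)=(\Omega,f,g)$, iterate this step. The finite spaces $\Omega_j$ depend only on $\Omega$. The function $f_j$ depends only on $f$, and $g_j$ only on $g$. We obtain
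$$\mathbb E[f\otimes g]=\sum_{j\ge0}\mathbb E[f_j^\flat\otimes g_j^\flat],\qquad\sup|f_j^\flat|\le16\cdot2^{-j}\|f\|_2,$$
and the same bound for $g$. Let $\Omega'$ be the disjoint union of the uniform spaces $\{\pm1\}^{\Omega_j}$, where the $j$-th has total mass $2^{-j-1}$. On the $j$-th part set $\Phi_1f=2^{(j+1)/2}f_j^\flat$ and $\Phi_2g=2^{(j+1)/2}g_j^\flat$. Both claims follow, since $16\sqrt2<23$. ∎

### A.6. Proof of Theorem 2

Eq. (1) factorizes over c-components, and each exogenous variable acts in one c-component. We may therefore treat the c-components separately. The proof of Lem. 2 handles those without a fork. In the others, every node is positive and tame and has some number $\Delta_V\ge1$ of confounders.

Write $d=|\Omega_V|$ and $F_V=p_V-1/d$. This vector lies in the convex set $\Gamma_V$ of vectors with sum zero and all entries at least $\varepsilon_V-1/d$. Elements of $\Gamma_V$ have norm at most 1. Call a vector $x$ with sum zero *valid* if $1/d+x$ is a probability vector. Since $\varepsilon_V\le1/d$, the following vectors are valid:

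- (a) $tx$, for $x\in\Gamma_V$ and $0\le t\le1+\varepsilon_V$;
- (b) any $x$ with sum zero and $|x|\le\varepsilon_V$.

We suppress $pa_V$ from now on. Each operation is done separately for each of its finitely many values, using common partitions, and norms are maximized over it.

The quantities in Eq. (1) are entries of $\mathbb E\bigotimes_{V\in\boldsymbol S}p_V$. By expanding $p_V=1/d+F_V$, we see that they are determined by the tensors
$$m(\boldsymbol S)=\mathbb E\bigotimes_{V\in\boldsymbol S}F_V,\qquad\boldsymbol S\text{ finite}.$$
We will construct independent countable confounders $R_U$, and valid vectors $F'_V$ depending on them, with the same tensors.

**Step 1: a series of step functions.** For each $j\ge1$, apply tameness at every node with sufficiently small $\eta$. For each wide $U$, intersect the sets supplied by its children. This gives sets $E_{U,j}$ of probability at least $1-2^{-j}$. It also gives, at each node, a step function whose $L^2$ error from $F_V$ is at most $1/j$ whenever the wide parents lie in these sets. Projecting onto $\Gamma_V$ does not increase the error, so we may take its values in $\Gamma_V$.

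For wide $U$ put $h_U(u)=1+\sup\{j:u\notin E_{U,j}\}$, with $\sup\emptyset=0$. Then $P(h_U>j)\le2^{1-j}$, so all moments of $h_U$ are finite. Discard the null set where $h_U=\infty$. For the other confounders put $h_U=1$. Define
$$\|F\|_V=\sup_w\frac{(\mathbb E|F(w,U')|^2)^{1/2}}{\prod_Uh_U(w_U)},$$
where $w$ ranges over the values of the wide parents. The $j$-th step function is within $2/j$ of $F_V$ in this norm, because $h_U>j$ outside $E_{U,j}$.

Let $\eta_{V,n}>0$, $n\ge1$, be numbers to be fixed in Step 3. Passing to a subsequence and taking differences gives step functions $F_{V,0},F_{V,1},\dots$ such that:

- $\|F_{V,n}\|_V\le\eta_{V,n}$ for $n\ge1$;
- all partial sums, including $F_{V,0}$, take values in $\Gamma_V$;
- the partial sums converge to $F_V$ in $\|\cdot\|_V$, and hence in $L^1$.

Since the partial sums are bounded,
$$m(\boldsymbol S)=\lim_{k\to\infty}\ \sum_{\boldsymbol n\in\{0,\dots,k\}^{\boldsymbol S}}\mathbb E\bigotimes_{V\in\boldsymbol S}F_{V,n_V}.\tag{4}$$

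**Step 2: the new confounders.** Fix a confounder $U$ with law $\mu$, weight $h=h_U$, children $C$ and $c=|C|$. Choose $\kappa\in(0,1)$ so that every child $V$ satisfies
$$(1+\kappa)^{\Delta_V}\le1+\varepsilon_V,\qquad2\kappa\cdot23^{\Delta_V}\le\varepsilon_V.\tag{5}$$
For a small $\delta>0$ chosen below, put $a_U(0)=\kappa$ and $a_U(n)=2^n/\delta$ for $n\ge1$.

Each state of $R_U$ has a *type* and a *payload*. It also gives every child a *level* and a *multiplier*. There are two kinds of states.

*Correction states.* A correction type is a pair $(T,\lambda)$, where $\emptyset\ne T\subseteq C$ and $\lambda\in\{0,1,\dots\}^T$ is not identically zero. Its probability is
$$\mathbb E[h^{|T|}]\prod_{V\in T}a_U(\lambda_V)^{-1}.$$
Given the type, draw $u$ from the law proportional to $h^{|T|}d\mu$. Independently, draw $\chi\in\{\pm1\}^T$ uniformly subject to $\prod_{V\in T}\chi_V=1$. A child $V\in T$ receives level $\lambda_V$ and multiplier $\chi_Va_U(\lambda_V)/h(u)$. The other children receive level 0 and multiplier 0.

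Fix a finite partition of the domain of $U$ that serves all the step functions $F_{V,\lambda_V}$, $V\in T$, and ignore its null cells. The payload is as follows:

- if $U$ is wide, the cell containing $u$;
- if $c=2$ and $|T|=1$, nothing;
- if $c=|T|=2$, an independent point of the space $\Omega'$ that Lem. 5 assigns to the space of cells. One child is assigned $\Phi_1$ and the other $\Phi_2$.

The total probability $\rho$ of the correction types satisfies
$$\rho\le\mathbb E[h^c]\big((1+\kappa^{-1}+\delta)^c-(1+\kappa^{-1})^c\big).\tag{6}$$
Choose $\delta$ so small that $\rho<1$ and $\rho':=\rho/(1-\rho)\le(1+\kappa^{-1})^{-c}$.

*Ordinary states.* The ordinary type has probability $1-\rho$. Its payload is the cell of $u\sim\mu$ in a finite partition serving all $F_{V,0}$, $V\in C$. Each child receives level 0 and multiplier $1+\kappa\zeta_V$. Here $\zeta\in\{\pm1\}^C$ is independent of $u$, and its density with respect to the uniform law is
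$$1-\rho'\sum_{\emptyset\ne T\subseteq C}(-\kappa)^{-|T|}\prod_{V\in T}\zeta_V .$$
This is nonnegative by the choice of $\delta$, and has mean 1. For every nonempty $T\subseteq C$,
$$\mathbb E\prod_{V\in T}(1+\kappa\zeta_V)=1-\rho'\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|}=1+\rho'=\frac1{1-\rho}.\tag{7}$$

A state records only its type, payload, levels and multipliers. Since $h$ is integer-valued, $R_U$ is countable. The numbers $\kappa$, $\delta$ and $a_U(n)$ do not depend on the $\eta_{V,n}$.

**Step 3: the new mechanisms.** Set
$$\eta_{V,n}=\varepsilon_V\,23^{-\Delta_V}\prod_Ua_U(n)^{-1},$$
where $U$ ranges over the confounders of $V$. Fix one total order on all confounders.

Put $F'_V=0$ if $V$ receives a zero multiplier or two different levels. Otherwise, let $n$ be the common level, and form a vector $\hat F_V$ from $F_{V,n}$ as follows.

1. Substitute every payload that is a cell.
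2. Average over every coordinate whose payload is empty.
3. Treat the remaining coordinates in increasing order. Regard the current function as a function of the cell of that coordinate, with values in the $L^2$ space of functions of the cells of the later coordinates. Apply the map $\Phi_i$ assigned to $V$, and evaluate at the payload.

All these functions take values in the vectors with sum zero. Let $F'_V$ be $\hat F_V$ times the product of the multipliers that $V$ receives.

By Lem. 5, $|\hat F_V|$ is at most $23^{\Delta_V}$ times the $L^2$ norm of the function left after operation 1. We check validity in three cases.

- *All states are ordinary.* Then $\hat F_V\in\Gamma_V$, and the product of the multipliers lies in $[0,1+\varepsilon_V]$ by Eq. (5). So (a) applies.
- *The level is 0 and some state is a correction.* The multiplier from that state has absolute value at most its $\kappa$. The product of the others has absolute value at most 2. Hence $|F'_V|\le2\kappa\cdot23^{\Delta_V}\le\varepsilon_V$, and (b) applies.
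- *The level is $n\ge1$.* Then all states are corrections, so operation 1 substitutes exactly the wide coordinates. The factors $1/h_U$ in the multipliers cancel the weights in $\|\cdot\|_V$. Hence $|F'_V|\le23^{\Delta_V}\eta_{V,n}\prod_Ua_U(n)=\varepsilon_V$, and (b) applies.

**Step 4: the tensors agree.** Fix a finite $\boldsymbol S$ and $\boldsymbol n\in\{0,1,\dots\}^{\boldsymbol S}$. Let $A_{\boldsymbol n}$ be the event that each $V\in\boldsymbol S$ receives level $n_V$ from all its confounders. We claim that
$$\mathbb E\Big[\mathbb 1_{A_{\boldsymbol n}}\bigotimes_{V\in\boldsymbol S}F'_V\Big]=\mathbb E\bigotimes_{V\in\boldsymbol S}F_{V,n_V}.\tag{8}$$

Split the left side according to the types of the confounders $U$ for which $T_U=ch(U)\cap\boldsymbol S$ is nonempty. A correction type with $T\not\supseteq T_U$ contributes zero, because a multiplier vanishes. A correction type with $T\supsetneq T_U$ also contributes zero. Indeed, its signs enter only through the factor $\prod_{V\in T_U}\chi_V$, which has mean zero and is independent of everything else given the types.

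Exactly one type therefore remains for each $U$.

- If $\boldsymbol n$ vanishes on $T_U$, it is the ordinary type. By Eq. (7), its probability times the mean product of its multipliers on $T_U$ equals 1.
- Otherwise it is $(T_U,\boldsymbol n|_{T_U})$. Its probability, the density of $u$ with respect to $\mu$, and its multipliers on $T_U$ have product exactly 1.

So the left side of Eq. (8) equals $\mathbb E\bigotimes_{V\in\boldsymbol S}\hat F_V$ for these types, with cells drawn from the original laws and the other payloads drawn as in Lem. 5.

Now undo operation 3 one confounder at a time, in decreasing order. At each step both children of the confounder lie in $\boldsymbol S$, and its map is the last one still applied at each of them. Fix all other payloads. The identity of Lem. 5 holds in the tensor product of the two spaces of functions of the later coordinates. These spaces are finite-dimensional, so it holds at each value of those coordinates. It replaces the average over the payload by the average over the original confounder.

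Finally, a coordinate averaged in operation 2 occurs in only one factor, so that average can be moved outside the product. This proves Eq. (8).

The events $A_{\boldsymbol n}$ are disjoint, and the bounded tensor $\bigotimes_{V\in\boldsymbol S}F'_V$ vanishes outside their union. Summing Eq. (8) and using Eq. (4) gives $\mathbb E\bigotimes_{V\in\boldsymbol S}F'_V=m(\boldsymbol S)$.

**Step 5: private noise.** Give $V$ a private variable with masses $\frac1d(1-\frac1d)^j$, $j\ge0$. It can produce any probability vector on $\Omega_V$: assign its atoms in order, each to a value with the largest probability still unassigned. Before atom $j$, the unassigned probabilities sum to $(1-1/d)^j$. So the atom always fits, and the remainder tends to zero.

Apply this to $1/d+F'_V$ for each value of $pa_V$ and of the new confounders. We obtain deterministic functions of countable exogenous variables that reproduce Eq. (1). Bundling gives an SCM of $\mathcal H$. ∎

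### A.7. Proof of Theorem 3

Use the construction of A.6 at every node, treating all confounders as wide and taking $h_U=1$. A node without confounders needs only Step 5. The norm $\|\cdot\|_V$ is now the supremum norm. Lem. 5 is not used, so the factors $23^{\Delta_V}$ can be omitted. Take
$$\kappa=\frac{\varepsilon}{2\Delta},\qquad b=2+\kappa^{-1},\qquad\delta=b^{-2\Delta},\qquad\eta_n=\varepsilon(\delta2^{-n})^\Delta.$$
Then $(1+\kappa)^\Delta\le1+\varepsilon$ and $2\kappa\le\varepsilon$. Eq. (6) gives $\rho\le\Delta\delta b^{\Delta-1}\le b^{-\Delta}/2$, so $\rho'\le b^{-\Delta}$. Also $\eta_n\prod_Ua_U(n)\le\varepsilon$ for $n\ge1$. The requirements of Steps 2 and 3 are thus met.

Define the $n$-th partial sum by evaluating $F_V$ at one point of each nonempty cell of a dyadic grid. Use the coarsest such grid with mesh at most $\sqrt\varepsilon\,\eta_{n+1}/(2+2L)$. Since $d\le1/\varepsilon$, the error is at most $\eta_{n+1}/2$. Hence $\sup|F_{V,n}|\le\eta_n$ for $n\ge1$. The grids are nested. For one confounder, the logarithm of the number of cells at level $n$ is
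$$O\big(q(\Delta^2\log b+\Delta n+\log(2+L))\big).$$

Let $\ell$ be the largest level assigned by $R_U$. Summing the probabilities of the correction types gives
$$P(\ell\ge n)\le\Delta\,\delta\,2^{1-n}b^{\Delta-1}\le2^{-n}\qquad(n\ge1).$$
So $\mathbb E\ell$ and the entropy of $\ell$ are $O(1)$. Given $\ell$, a state is determined by one of at most $(\ell+2)^\Delta$ types, one of at most $2^\Delta$ sign vectors, and one cell at level $\ell$. The entropy of $R_U$ is at most the entropy of $\ell$ plus the expected logarithm of this count, which gives the stated bound. The private noise of Step 5 has entropy at most $\log(ed)\le\log(e/\varepsilon)$. ∎

### A.8. Proof of Proposition 1

Let $U_i$ be shared by $V_i$ and $V_{i+1}$, and let it take the value $2^{-j}$ with probability $2^{-j}$ for $j\ge1$. Using private noise, set
$$P(V_i=1\mid u_{i-1},u_i)=\tfrac12\big(1+u_i\,\mathbb 1\{u_{i-1}=u_i\}\big).$$
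This lies in $[1/2,3/4]$. It is 1-Lipschitz on its domain, because each value $u$ is at distance at least $u/2$ from all other values.

For $1\le a,b\le n$,
$$\mathbb E\prod_{i=1-a}^{b}(2V_i-1)=\sum_{j\ge1}2^{-j}\,4^{-ja}\,4^{-jb}.$$
This $n\times n$ matrix is positive definite, since a nonzero polynomial cannot vanish at all the points $4^{-j}$.

In any SCM of the canonical diagram, the nodes with $i\le0$ and those with $i\ge1$ are independent given the variable $R$ shared by $V_0$ and $V_1$. The matrix therefore has rank at most $|\Omega_R|$. So $|\Omega_R|\ge n$ for the restriction to $V_{1-n},\dots,V_n$, and $\Omega_R$ is infinite for the whole chain. ∎
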